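\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\epol}{\pi^{\mathrm{e}}}
\newcommand{\bpol}{\pi^{\mathrm{b}}}
\newcommand{\pto}{\xrightarrow{\mathrm{p}}}
\newcommand{\dto}{\xrightarrow{\mathrm{d}}}

\title{A Short Proof of Asymptotic Normality in\\ Off-Policy Evaluation of Sequentially Learned Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Off-policy evaluation} (OPE) uses data logged under one policy to assess another. When the assessed policy is refitted to the log in every period, Kato, Abe, Ariu, and Yasui showed that its \emph{average policy value} has an asymptotically normal estimator. We derive their theorem from the central limit theorem for bounded i.i.d.\ variables and one second-moment inequality. The proof uses no martingale limit theorem and does not require showing that any sequence of variances converges to the limiting variance. The same inequality covers sequentially updated behavior probabilities and the inter-temporal setting of their paper.
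\end{abstract}

\section{Introduction}
In a contextual \emph{multi-armed bandit} problem, a log records only the reward of the action taken by a \emph{behavior policy}. \emph{Off-policy evaluation} (OPE) asks what an \emph{evaluation policy} would have earned instead. If the evaluation policy is learned from the same log, a natural procedure is to score each observation with the policy fitted to the earlier ones, as in progressive validation \citep{blum1999}. \citet{kato2020guide} call this \emph{on-policy off-policy evaluation} (OPOPE). Their main limit theorem, Theorem~2, states that the resulting estimator is asymptotically normal around the average value of the fitted policies. It assumes no convergence rates.

Their proof, which follows \citet{kato2020design}, spends several pages verifying the conditions of a martingale central limit theorem (CLT). Later studies of related estimators also rely on martingale limit theory \citep{cook2023,sengupta2025,saco2026,leiner2026}. We show that, for this theorem, it is enough to subtract the limiting score from each summand. The subtracted terms are i.i.d., and the centered differences are orthogonal and tend to zero in mean square.

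Comparison with a limiting score is an established idea, and we do not claim it. The closest earlier work is on online one-step estimators \citep{laan2014,luedtke2016}, and the analysis of cross-fitting uses the same kind of conditional second-moment bound \citep{chernozhukov2018}. Our point is that this bound can replace the entire martingale limit argument.

We contribute (i) a short proof of the OPOPE theorem at full strength; (ii) an extension to sequentially updated behavior probabilities, still from the i.i.d.\ CLT; and (iii) a quantitative form of the inter-temporal result, Theorem~1 of \citet{kato2020guide}. Sections~\ref{sec:prob} and~\ref{sec:prelim} fix the setting and the estimator. Section~\ref{sec:main} states the results, and Section~\ref{sec:compare} compares proofs. The main proof is Appendix~\ref{app:main}.

\section{Problem Setting}
\label{sec:prob}
We adopt the model of \citet{kato2020guide}.

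\subsection{Data-Generating Process}
The observation in period $t$ is $O_t=(X_t,A_t,Y_t)$. It consists of a covariate $X_t\in\mathcal{X}$, an action $A_t\in\{1,\dots,K\}$, and a real reward $Y_t$. Given the history $\mathcal{S}_{t-1}=(O_1,\dots,O_{t-1})$,
\begin{align}
\label{eq:dgp}
O_t\sim p(x)\,p_t(a\mid x)\,p(y\mid a,x).
\end{align}
Only the \emph{behavior probability} $p_t$ may depend on the period or the history. We write $f^*(a,x)$ and $\nu^*(a,x)$ for the mean and variance of $p(y\mid a,x)$.

\subsection{Value of Evaluation Policy}
An action probability $\pi(a\mid x)$ has the value
\[
R(\pi)=\int\sum_{a=1}^K\pi(a\mid x)f^*(a,x)\,p(x)\,dx .
\]
Before period $t$, an \emph{evaluation probability} $\epol_t$ and an estimator $\hat f_{t-1}$ of $f^*$ are computed from $\mathcal{S}_{t-1}$. Thus $R(\epol_t)$ is a function of $\mathcal{S}_{t-1}$. The target is $\frac1T\sum_{t=1}^TR(\epol_t)$. The two standing assumptions are overlap and bounded rewards.

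\begin{assumption}
\label{asm:overlap}
For some constant $C_1$, we have $\epol_t(a\mid x)\le C_1\,p_t(a\mid x)$ for all $t$, $a$, and $x$.
\end{assumption}

\begin{assumption}
\label{asm:reward}
For some constant $C_2$, we have $|Y_t|\le C_2$ whichever action is chosen.
\end{assumption}

\noindent{\bf Notations:} For a law $P$ and a possibly random function $h$, put $Ph=\int h(w)\,dP(w)$. All functions are jointly measurable in their arguments and the history. We set $0/0=0$, and $\mathcal{N}(0,0)$ is the point mass at zero.

\section{Preliminaries of OPE}
\label{sec:prelim}
Take action probabilities $b$ and $\pi$ with $\pi\le C_1b$, and a function $f$ with $|f|\le C_3$. The augmented inverse probability weighting (AIPW) score \citep{robins1994,dudik2011} at $o=(x,a,y)$ is
\[
\psi(o;b,\pi,f)=\frac{\pi(a\mid x)}{b(a\mid x)}\big(y-f(a,x)\big)+\sum_{k=1}^K\pi(k\mid x)f(k,x).
\]
Let $O=(X,A,Y)$ follow \eqref{eq:dgp} with behavior probability $b$. Given $X=x$, the first term has mean $\sum_k\pi(k\mid x)\big(f^*(k,x)-f(k,x)\big)$. Hence, whatever $f$ is,
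\begin{align}
\label{eq:score}
\E\big[\psi(O;b,\pi,f)\big]=R(\pi),\qquad\text{and also}\qquad|\psi|\le B:=C_1(C_2+C_3)+C_3 .
\end{align}
When $f=f^*$, the first term has conditional mean zero given $X$, and the second is a function of $X$. Their variances therefore add, and the score has variance
\begin{align}
\label{eq:var}
\sigma^2(b,\pi)=\E\left[\sum_{a=1}^K\frac{\pi(a\mid X)^2\,\nu^*(a,X)}{b(a\mid X)}+\Big(\sum_{a=1}^K\pi(a\mid X)f^*(a,X)-R(\pi)\Big)^2\right].
\end{align}
In this notation, the Average Policy Value AIPW (AP) estimator of \citet{kato2020guide} is
\[
\widehat R^{\mathrm{AP}}_T=\frac1T\sum_{t=1}^T\psi\big(O_t;p_t,\epol_t,\hat f_{t-1}\big).
\]

\section{Asymptotic Normality of the AP Estimator}
\label{sec:main}
We distinguish three cases according to when the probabilities are updated. Case (a) is the main theorem, and its proof does not depend on cases (b) and (c).

\paragraph{(a) OPOPE:} The behavior probability is a fixed $p_t=\bpol$, while $\epol_t$ and $\hat f_{t-1}$ may change in every period.

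\begin{theorem}[Theorem~2 of \citealp{kato2020guide}]
\label{thm:main}
Let Assumptions~\ref{asm:overlap} and~\ref{asm:reward} hold, together with the following:
\begin{description}
\item[(i)] for every $a$ and $x$, $\hat f_{t-1}(a,x)\pto f^*(a,x)$ and $\epol_t(a\mid x)\pto\epol(a\mid x)$, where $\epol$ is nonrandom;
\item[(ii)] $|\hat f_{t-1}|\le C_3$ for all $t$ and some constant $C_3$.
\end{description}
Then
\begin{align}
\label{eq:clt}
\sqrt T\left(\widehat R^{\mathrm{AP}}_T-\frac1T\sum_{t=1}^TR(\epol_t)\right)\dto\mathcal{N}\big(0,\sigma^2(\bpol,\epol)\big).
\end{align}
\end{theorem}

Appendix~\ref{app:main} proves this by showing that the left side of \eqref{eq:clt} differs from the i.i.d.\ sum
\[
\frac1{\sqrt T}\sum_{t=1}^T\Big(\psi(O_t;\bpol,\epol,f^*)-R(\epol)\Big)
\]
by a term that vanishes in mean square. The original statement also asks that $0<\epol<1$. We need neither this, nor a positive limiting variance, nor a uniform lower bound on $\bpol$.

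\begin{remark}[Scope of the overlap assumption]
\label{rem:overlap}
\citet{kato2020guide} state overlap for a generic evaluation probability. We apply it to the probabilities being evaluated, namely the $\epol_t$, in agreement with their proof, which takes the summands to be uniformly bounded. This reading is necessary: if overlap is imposed only on the limit $\epol$, the conclusion can fail (Appendix~\ref{app:example}).
\end{remark}

\paragraph{(b) OPOPE with an updated behavior probability:} Now $p_t=\bpol_t$ is also computed from $\mathcal{S}_{t-1}$, so the observations are dependent.

\begin{theorem}
\label{thm:adaptive}
Let Assumptions~\ref{asm:overlap} and~\ref{asm:reward} and conditions (i) and (ii) hold. If $\bpol_t(a\mid x)\pto\bpol(a\mid x)$ for every $a$ and $x$, where $\bpol$ is nonrandom, then \eqref{eq:clt} holds.
\end{theorem}

Appendix~\ref{app:adaptive} applies the same argument to the i.i.d.\ random inputs that generate the experiment. Drawing actions from uniform variables in order to compare an adaptive design with a nonadaptive one is a known device; \citet{li2023} use it for a fixed number of batches under rate conditions. With $\epol_t=\epol$, Theorem~\ref{thm:adaptive} gives the policy-value form of the limit theorem of \citet{kato2020design}. With $\epol_t=\bpol_t$, it evaluates the algorithm that produced the log, and Assumption~\ref{asm:overlap} is automatic.

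\paragraph{(c) Inter-temporal OPE (ITOPE):} Here $p_t=\bpol$, $\epol_t=\epol$, and $\hat f_{t-1}=\hat f$ are computed once, from the data $\mathcal{S}'$ of periods $-T',\dots,0$. Given $\mathcal{S}'$, the observations $O_1,\dots,O_T$ are i.i.d. The variance $\sigma^2(\bpol,\epol)$ is now random and need not converge. We therefore express normality through the Wasserstein distance $d_{\mathrm W}(Q,Q')=\sup_g|Qg-Q'g|$, where $g$ ranges over $1$-Lipschitz functions.

\begin{theorem}
\label{thm:itope}
Let Assumptions~\ref{asm:overlap} and~\ref{asm:reward} hold. Suppose that $|\hat f|\le C_3$ and that $\hat f(a,x)\pto f^*(a,x)$ for every $a$ and $x$ as $T'\to\infty$. Let $Q$ be the law of $\sqrt T\big(\widehat R^{\mathrm{AP}}_T-R(\epol)\big)$ given $\mathcal{S}'$. Then
\[
\E\Big[d_{\mathrm W}\Big(Q,\ \mathcal{N}\big(0,\sigma^2(\bpol,\epol)\big)\Big)\Big]\le\frac{2B}{\sqrt T}+(C_1+1)\,\eta_{T'},
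\]
where $\eta_{T'}^2=\int\sum_a\E\big[(\hat f(a,x)-f^*(a,x))^2\big]\,p(x)\,dx\to0$.
\end{theorem}

See Appendix~\ref{app:itope} for the proof. The bound tends to zero however $T$ and $T'$ tend to infinity.

\section{Comparison with Existing Proofs}
\label{sec:compare}
The original is the only earlier proof of exactly Theorem~\ref{thm:main} that we know. Table~\ref{tbl:compare} therefore also lists later proofs for related estimators, whose strategies could be adapted to it. Those papers cover settings that ours does not, and we compare them only as routes to this theorem.

\begin{table}[h]
\centering
\caption{What each proof needs beyond conditional unbiasedness.}
\label{tbl:compare}
\small
\begin{tabular}{p{3.6cm}p{4.3cm}p{6.6cm}}
\toprule
Proof & Limit theorems & Conditions to verify\\
\midrule
\citet{kato2020guide} & Martingale CLT and martingale weak law & Convergence of the unconditional, conditional, and empirical second moments\\[2pt]
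\citet{cook2023} & Dvoretzky's martingale CLT & Convergence of the conditional variances, and a Lindeberg condition\\[2pt]
\citet{sengupta2025}; \citet{leiner2026} & Martingale CLT for an oracle term & The hypotheses of that CLT, and a negligible remainder\\[2pt]
Appendix~\ref{app:main} & CLT for bounded i.i.d.\ variables & A negligible remainder, by inequality \eqref{eq:key}\\
\bottomrule
\end{tabular}
\end{table}

For i.i.d.\ data, \citet{laan2014} and \citet{luedtke2016} estimate a fixed parameter, so they must also control a bias term through rate conditions. Theorem~\ref{thm:main} assumes no rates. Centering at $R(\epol_t)$ removes the bias exactly, and only the orthogonal remainder is left.

\begin{remark}[The cited CLT]
The i.i.d.\ CLT says nothing about learned policies; all of the dependence is handled by \eqref{eq:key}. Moreover, every proof of Theorem~\ref{thm:main} must use or reprove that CLT. Indeed, let $Y_t$ be bounded and independent of $(X_t,A_t)$, and take $\epol_t=\bpol$ and $\hat f_{t-1}=f^*=\E[Y_1]$. The score is then $Y_t$, and \eqref{eq:clt} is the CLT for bounded i.i.d.\ variables.
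\end{remark}

\section{Conclusion}
One orthogonality computation reduces the asymptotic normality of the AP estimator to its i.i.d.\ special case. The reduction also applies when the behavior probability is updated. It relies on convergence of the scores to a nonrandom limit. For policies that do not converge, or for importance weights that grow, martingale methods such as those of \citet{luedtke2016} and \citet{whitehouse2026} remain the appropriate tools.

\appendix

\section{Preliminaries}
Theorems~\ref{thm:main} and~\ref{thm:adaptive} use the first proposition below. The second is used only for Theorem~\ref{thm:itope}. In both, $\xi_1,\xi_2,\dots$ are i.i.d.\ with mean zero and variance $\sigma^2$, and $|\xi_t|\le M$.

\begin{proposition}[Classical CLT with Slutsky's lemma; \citealp{vaart1998}, Chapter~2]
\label{prp:clt}
If $r_T\pto0$, then $T^{-1/2}\sum_{t=1}^T\xi_t+r_T\dto\mathcal{N}(0,\sigma^2)$.
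\end{proposition}

\begin{proposition}[Mean CLT; \citealp{goldstein2010}]
\label{prp:mean}
If $\sigma>0$, the distance $d_{\mathrm W}$ between the law of $T^{-1/2}\sum_{t=1}^T\xi_t$ and $\mathcal{N}(0,\sigma^2)$ is at most $\E|\xi_1|^3/(\sigma^2\sqrt T)$, and hence at most $M/\sqrt T$. If $\sigma=0$, the distance is zero.
\end{proposition}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection*{Step 1: Comparison with an i.i.d.\ Sum}

\begin{lemma}
\label{lem:key}
Let $W_1,W_2,\dots$ be i.i.d.\ with law $P$, let each function $h_t$ be determined by $W_1,\dots,W_{t-1}$, and let $h$ be nonrandom. Suppose that, for $P$-almost every $w$, $|h_t(w)|\le B$ for all $t$ and $h_t(w)\pto h(w)$. Then
\[
\frac1{\sqrt T}\sum_{t=1}^T\big(h_t(W_t)-Ph_t\big)\dto\mathcal{N}\big(0,\mathrm{Var}\,h(W_1)\big).
\]
\end{lemma}

\begin{proof}
Note that $|h|\le B$ almost everywhere. Put $\delta_t=h_t-h$ and $D_t=\delta_t(W_t)-P\delta_t$. The sum in the statement equals
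\[
\frac1{\sqrt T}\sum_{t=1}^T\big(h(W_t)-Ph\big)+r_T,\qquad r_T=\frac1{\sqrt T}\sum_{t=1}^TD_t .
\]
Given $W_1,\dots,W_{t-1}$, the function $\delta_t$ is fixed and $W_t\sim P$, so $D_t$ has conditional mean zero and conditional second moment at most $P(\delta_t^2)$. Hence $\E[D_sD_t]=0$ for $s<t$, and
\begin{align}
\label{eq:key}
\E[r_T^2]=\frac1T\sum_{t=1}^T\E[D_t^2]\le\int\frac1T\sum_{t=1}^T\E\big[\delta_t(w)^2\big]\,dP(w).
\end{align}
For almost every $w$, the variable $\delta_t(w)^2$ is at most $4B^2$ and tends to zero in probability, so its mean tends to zero. The integrand in \eqref{eq:key} is thus bounded and tends to zero almost everywhere. By bounded convergence, $\E[r_T^2]\to0$, and Proposition~\ref{prp:clt} applies.
\end{proof}

\subsection*{Step 2: Application to the AIPW Score}
Since $p_t=\bpol$, the observations $W_t=O_t$ are i.i.d. Take
\[
h_t=\psi(\,\cdot\,;\bpol,\epol_t,\hat f_{t-1}),\qquad h=\psi(\,\cdot\,;\bpol,\epol,f^*).
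\]
By \eqref{eq:score}, $|h_t|\le B$ and $Ph_t=R(\epol_t)$. At a fixed point $w=(x,a,y)$, the score is a polynomial in the $2K$ numbers $\pi(k\mid x)$ and $f(k,x)$, so condition (i) gives $h_t(w)\pto h(w)$. Lemma~\ref{lem:key} now yields \eqref{eq:clt}, with the variance given by \eqref{eq:var}. \qed

\section{Proof of Theorem~\ref{thm:adaptive}}
\label{app:adaptive}
The hypotheses and the conclusion depend only on the law of the observations, so we may choose how to generate them. Let
\[
W_t=\big(X_t,U_t,Y_t(1),\dots,Y_t(K)\big)
\]
be i.i.d., where $X_t\sim p(x)$, $Y_t(a)\sim p(y\mid a,X_t)$ given $X_t$, and $U_t$ is uniform on $(0,1)$ and independent of the other coordinates. For a probability vector $q$, put $\kappa(q,u)=\min\{a:u\le q_1+\dots+q_a\}$. Setting $A_t=\kappa\big(\bpol_t(\cdot\mid X_t),U_t\big)$ and $Y_t=Y_t(A_t)$ recursively produces \eqref{eq:dgp}, and $\mathcal{S}_{t-1}$ is a function of $W_1,\dots,W_{t-1}$.

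For $w=(x,u,y_1,\dots,y_K)$, define
\[
\tilde\psi(w;b,\pi,f)=\psi\big((x,a,y_a);b,\pi,f\big),\qquad\text{where }a=\kappa\big(b(\cdot\mid x),u\big).
\]
Take $h_t=\tilde\psi(\,\cdot\,;\bpol_t,\epol_t,\hat f_{t-1})$ and $h=\tilde\psi(\,\cdot\,;\bpol,\epol,f^*)$. Then $h_t(W_t)$ is the $t$-th summand of the estimator. By \eqref{eq:score}, $|h_t|\le B$ and $Ph_t=R(\epol_t)$. Assumption~\ref{asm:overlap} passes to the limit, so $\epol\le C_1\bpol$, and \eqref{eq:var} gives $\mathrm{Var}\,h(W_1)=\sigma^2(\bpol,\epol)$.

It remains to check convergence. Write $q=\bpol(\cdot\mid x)$ and $a=\kappa(q,u)$. For almost every $w$, the number $u$ is not a partial sum of $q$, so
\[
q_1+\dots+q_{a-1}<u<q_1+\dots+q_a .
\]
Hence $q_a>0$, and $\kappa(\cdot,u)$ is constant near $q$. As a function of the $3K$ numbers $b(k\mid x)$, $\pi(k\mid x)$, and $f(k,x)$, the value $\tilde\psi(w;b,\pi,f)$ is therefore continuous at $(\bpol,\epol,f^*)$. It follows that $h_t(w)\pto h(w)$, and Lemma~\ref{lem:key} gives \eqref{eq:clt}. \qed

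\section{Proof of Theorem~\ref{thm:itope}}
\label{app:itope}
The hypotheses give $|f^*|\le C_3$. Bounded convergence, first for each $x$ and then over $x$, gives $\eta_{T'}\to0$.

Condition on $\mathcal{S}'$, let $P$ be the conditional law of $O_1$, and put $\hat h=\psi(\,\cdot\,;\bpol,\epol,\hat f)$ and $h=\psi(\,\cdot\,;\bpol,\epol,f^*)$. By \eqref{eq:score}, and by \eqref{eq:key} with $h_t=\hat h$,
\[
\sqrt T\big(\widehat R^{\mathrm{AP}}_T-R(\epol)\big)=\frac1{\sqrt T}\sum_{t=1}^T\big(h(O_t)-Ph\big)+r_T,\qquad \E[r_T^2\mid\mathcal{S}']\le P\big((\hat h-h)^2\big).
\]
The terms $h(O_t)-Ph$ are conditionally i.i.d., are bounded by $2B$, and have variance $\sigma^2(\bpol,\epol)$. Proposition~\ref{prp:mean} and the triangle inequality give
\[
d_{\mathrm W}\Big(Q,\ \mathcal{N}\big(0,\sigma^2(\bpol,\epol)\big)\Big)\le\frac{2B}{\sqrt T}+\E\big[|r_T|\mid\mathcal{S}'\big].
\]
Finally, $|\hat h-h|\le(C_1+1)\max_k|\hat f(k,x)-f^*(k,x)|$ at each point $(x,a,y)$. Thus $\E|r_T|\le\E[r_T^2]^{1/2}\le(C_1+1)\eta_{T'}$, and taking expectations completes the proof. \qed

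\section{Counterexample for Remark~\ref{rem:overlap}}
\label{app:example}
Let $K=2$, let $X_t$ be uniform on $(0,1)$, and let $\bpol(1\mid x)=\epol(1\mid x)=x$. Let $Y_t=\pm1$ with equal probabilities, independently of $(X_t,A_t)$, and take $\hat f_{t-1}=f^*=0$. Then $\epol/\bpol=1$, every policy has value zero, and $\sigma^2(\bpol,\epol)=1$.

Put $I_t=(t^{-1/4}/2,\ t^{-1/4})$. Define $\epol_t(1\mid x)=1$ for $x\in I_t$ and $\epol_t(1\mid x)=x$ otherwise. Each $x$ lies in finitely many $I_t$, so conditions (i) and (ii) hold. The scores are independent and centered. The $t$-th score is bounded by $2t^{1/4}$ and has variance
\[
1-|I_t|+\int_{I_t}\frac{dx}{x}\longrightarrow1+\log2 .
\]
The first $T$ scores are uniformly $o(\sqrt T)$, so Lindeberg's condition holds. By the Lindeberg--Feller theorem \citep[Proposition~2.27]{vaart1998}, the left side of \eqref{eq:clt} converges to $\mathcal{N}(0,1+\log2)$ rather than to $\mathcal{N}(0,1)$.

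\end{document}
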